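\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Pdim}{Pdim}

\title{An Elementary Proof of the Generalization Guarantee\\
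for Learning Branch-and-Cut Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Branch-and-Cut (B\&C) solvers for mixed-integer programming select nodes, cuts and branching variables by maximizing scores, whose parameters can be learned from data. Cheng and Basu proved that piecewise polynomial scores make the cost of such a process a piecewise constant function of the parameters, with an explicit bound on the number of pieces. Their proof rests on Warren's bound for sign patterns, and through it on the theorems of B\'ezout and Sard. We give a short proof of their theorem, in full generality and with slightly smaller constants, that uses none of these results. We encode all score comparisons in one explicit polynomial, which has a separate local minimum for each outcome of the comparisons, and we bound the number of its critical points by counting monomials. The argument has one lemma and needs only calculus and linear algebra.
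\end{abstract}

\section{Introduction}\label{sec:introduction}

Mixed-integer programs are usually solved by Branch-and-Cut (B\&C). The algorithm keeps a list of open subproblems, picks one, solves its linear relaxation, and then tightens it with cutting planes or splits it by branching. Its running time depends heavily on which node, cut and branching variable it picks.

These choices are commonly made by scoring rules. In state $s$, each candidate action $a$ receives a score $f(s,a,\w)$, and the action with the highest score is taken. The score may be a linear function of some features of $(s,a)$, or the output of a neural network. In either case the weights $\w$ can be fitted to a sample of instances, and one wants to know how large the sample must be for the fitted policy to perform similarly on new instances.

This leads to a counting problem: given $N$ instances, how many different vectors of $N$ costs can arise as $\w$ varies? The main theorem of \citet[Theorem 3.3]{cheng2025} bounds this number for all piecewise polynomial scores, in a decision process that includes B\&C. The purpose of this paper is to prove that theorem from first principles, in about a page and a half.

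\section{Prior work and our contributions}\label{sec:prior-work}

We review the work behind the theorem and the sources of the ideas that we use, and then say what becomes simpler.

\subsection{Related empirical work}

Learned scores have been used for node selection \citep{he2014}, cut selection \citep{huang2022} and branching \citep{khalil2016}. The models in these papers are linear functions and multilayer perceptrons. Piecewise polynomial scores cover the former, and cover the latter for activations such as ReLU.

\subsection{Related theoretical work}

\paragraph{Learning B\&C policies.} \citet{balcan2018,balcan2021} obtained sample complexity bounds for linear scores by partitioning the parameter space into regions on which the search does not change. \citet{cheng2025} extended this to piecewise polynomial scores. They count the reachable state-action pairs, apply a sign-pattern bound separately to each type of action, multiply the results, and merge the factors by the weighted AM--GM inequality (their Lemmas A.1, A.2, B.1 and B.2). We know of no other proof of their theorem.

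\paragraph{Counting sign patterns.} The hard step of that proof is quoted: $m\ge W$ polynomials of degree at most $\beta\ge1$ in $W$ variables have at most $(Cm\beta/W)^W$ sign patterns, for an absolute constant $C$. This is due to \citet{warren1968}, and is used in the form given by \citet[Theorem 8.3]{anthony1999}. It is proved by putting the zero sets in general position with Sard's theorem, bounding the components of their complement by the components of their intersections, and counting the latter with B\'ezout's theorem. Recent work on data-driven algorithm design, such as \citet{nguyen2026}, also imports bounds of this kind from real algebraic geometry. For \emph{zero} patterns, \citet{ronyai2001} found a short proof by counting dimensions, but their argument does not distinguish positive from negative values.

\paragraph{Ideas that we borrow.} \citet{alon1986} counted sign patterns by multiplying the polynomials in groups and adding one auxiliary variable per group. He then applied the Milnor--Thom theorem, in which every added variable raises the exponent of the degree. Writing $q\neq0$ as $uq=1$ is the Rabinowitsch trick. \citet{rojas2000} counts connected components with one such variable and a sum of squares, and exploits the low degree in $u$ through Bernstein's mixed volume theorem. Adding high even powers to a polynomial, so that its critical equations become rules for reducing monomials, is a known device in computational algebra \citep[Chapter 12]{basu2006}; \citet{hanzon2003} use it for global minimization. The resulting count is an easy special case of the weighted B\'ezout bound.

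\subsection{Our contribution}

We prove the theorem of Cheng and Basu under the same hypotheses, with their constant divided by $2^d(e/2)^W$ (Theorem~\ref{thm:main}). The proof is simpler in two respects.
\begin{enumerate}
\item \emph{No real algebraic geometry is needed.} We combine the devices above into a single polynomial \eqref{eq:F}, with exactly one group per parameter and with exponents for which each auxiliary variable costs only a factor of $3$. This gives a sign-pattern bound of Warren's order (Lemma~\ref{lem:patterns}) without general position, connected components, complex solutions or any intersection theorem. Every proof of the theorem has to supply such a bound (Remark~\ref{rem:necessary}).
\item \emph{The reduction is done in one pass.} Like the earlier papers, we list the reachable states and compare scores in pairs. But Lemma~\ref{lem:patterns} depends only on sums of degrees, so it handles all action types at once and yields the term $\sum_k\rho_k^2\beta_k$ directly. The separate sign counts and the AM--GM step disappear.
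\end{enumerate}
Section~\ref{sec:framework} states the results and Section~\ref{sec:application} specializes them to B\&C. The lemma is proved in Appendix~\ref{app:lemma} and the theorem in Appendix~\ref{app:proofs}. These proofs use no cited result.

\section{General Framework and Sample Complexity Bounds}\label{sec:framework}

We work in the model of \citet{cheng2025}. There is a state space $\St$, and there are $d$ types of actions. For $k\in[d]$, a state $s$ offers a set $\A_k^s\subseteq\A_k$ of at most $\rho_k$ actions of type $k$, where $\rho_k\ge2$. They are scored by a function $f_k(s,a,\w^k)$ with parameters $\w^k\in\W_k\subseteq\R^{W_k}$. A policy is a point $\w=(\w^1,\dots,\w^d)$ of $\W=\prod_k\W_k\subseteq\R^W$, where $W=\sum_kW_k\ge1$.

An instance $I\in\I$ determines the initial state. The process runs for $M$ rounds, or until it meets a terminal state. A round consists of the following step for $k=1,\dots,d$ in turn.
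\begin{quote}
\textbf{Type-$k$ step.} If $\A_k^s$ is empty, do nothing. Otherwise take the action $a\in\A_k^s$ with the largest score $f_k(s,a,\w^k)$, a tie going to the earliest action in a fixed order $\prec$. Pay a penalty that depends only on $k$, $s$, $a$ and the round number, and move to the state determined by $s$ and $a$.
\end{quote}
Write $V(I,\w)$ for the total penalty. The relevant function classes are
\begin{gather*}
\V=\{V(\cdot,\w)\mid\w\in\W\},\qquad \V^*=\{V(I,\cdot)\mid I\in\I\},\\
\F_k^*=\{f_k(s,a,\cdot)\mid(s,a)\in\St\times\A_k\}.
\end{gather*}

\begin{definition}[\citealp{cheng2025}]\label{def:structure}
A class $\G$ of real functions on $\X\subseteq\R^\ell$ has a \emph{$(\Gamma,\gamma,\beta)$-structure} if every list $g_1,\dots,g_N\in\G$ with $N\ge\gamma$ admits a partition of $\X$ into at most $N^\gamma\Gamma$ regions, on each of which every $g_j$ agrees with a polynomial of degree at most $\beta$.
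\end{definition}

As in their paper, a list may contain repetitions and a region need not be connected.

The \emph{pattern} of real polynomials $\xi_1,\dots,\xi_m$ at a point $\w$ is the set $\{l\in[m]\mid\xi_l(\w)\ge0\}$. The following lemma is our only tool. All constant polynomials are given degree $0$.

\begin{lemma}\label{lem:patterns}
Let $D\ge1$. Suppose that polynomials $\xi_1,\dots,\xi_m$ on $\R^W$ are split into $W$ groups, possibly empty, and that the degrees in each group sum to at most $D$. Then they have at most $(15D)^W$ patterns.
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that each $\F_k^*$ has a $(\Gamma_k,\gamma_k,\beta_k)$-structure, where $(\Gamma_k,\gamma_k,\beta_k)\in\N_+\times\N\times\N_+$. Put $\widetilde\gamma=\sum_k\gamma_k$, $\bar\rho=\prod_k\rho_k$ and $\bar\Gamma=\prod_k\Gamma_k$. Then $\V^*$ has a $(\Gamma',\gamma',0)$-structure with
\[
\gamma'=\widetilde\gamma+W,\qquad
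\Gamma'=\bar\rho^{(\widetilde\gamma+W)(M+1)}\,\bar\Gamma\left(\frac{2\sum_{k=1}^d\rho_k^2\beta_k}{W}\right)^{W}.
\]
\end{theorem}

Theorem 3.3 of \citet{cheng2025} is the same statement with $\Gamma'$ replaced by the larger number $2^d\bar\rho^{(\widetilde\gamma+W)(M+1)}\bar\Gamma\,(e\sum_k\rho_k^2\beta_k/W)^W$, so it follows at once.

\begin{remark}\label{rem:necessary}
Their theorem itself implies a bound of Warren's order. Given $N\ge W$ polynomials $\xi_i$ of degree at most $\beta$, let $\W$ contain one point for each pattern, and take $d=M=1$. Let instance $i$ offer two actions $a\prec a'$ with scores $C+\xi_i(\w)$ and $C$ and with penalties $1$ and $0$, where $C$ is large enough to make all scores nonnegative. The cost vector then records the pattern, so their theorem allows at most $2(16eN\beta/W)^W$ patterns. This is why we prove Lemma~\ref{lem:patterns} rather than quote a sign-pattern bound.
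\end{remark}

For bounded costs, the sample complexity of uniform convergence is controlled by the pseudo-dimension \citep[Chapter 19]{anthony1999}. Recall that $\Pdim(\V)$ is the largest $N$ for which there are instances $I_i$ and thresholds $t_i$, $i\in[N]$, such that every subset of $[N]$ has the form $\{i\mid V(I_i,\w)\ge t_i\}$. The usual calculation, which Cheng and Basu also make, turns the theorem into a bound on this quantity.

\begin{proposition}\label{prop:pdim}
In the setting of Theorem~\ref{thm:main}, $\Pdim(\V)\le4(\gamma'\log\gamma'+\log\Gamma')$. If all scores are linear in their parameters, then $\Pdim(\V)\le4W(M+4)\sum_k\log\rho_k$.
\end{proposition}

\section{Application to Branch-and-Cut}\label{sec:application}

Cheng and Basu model B\&C by taking $d=3$, with node selection, cut selection and branching as the action types and the tree size as the cost. In $M\ge1$ rounds there are never more than $M+1$ open nodes. Suppose that there are at most $r\ge2$ candidate cuts at each step and at most $n\ge2$ integer variables. For linear scores, Proposition~\ref{prop:pdim} gives an explicit form of their bound:
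\[
\Pdim(\V)\le4W(M+4)\log\bigl((M+1)rn\bigr).
\]
Their bounds for neural scores come from inserting the structure parameters of a network (their Lemma 3.7) into the theorem. That derivation is unchanged, and we do not repeat it.

\section{Conclusions and Future Work}\label{sec:conclusions}

The piecewise constant structure of score-based decision processes, with its full quantitative bound, follows from minimizing one polynomial and counting monomials. We have not tried to optimize the constant $15$ in Lemma~\ref{lem:patterns}, which is worse than the classical one. It would be interesting to match the classical constant by an equally short argument, and to find a similar proof for scores that involve exponentials, where our reduction of monomials does not apply.

\appendix

\section{Auxiliary Lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Rounding down, we may assume that $D$ is an integer. Let $Y\subseteq\R^W$ consist of one point for each pattern; this is a finite set. Add to every $\xi_l$ a positive constant so small that its negative values on $Y$ stay negative. Now no $\xi_l$ vanishes on $Y$, and the points of $Y$ still have distinct patterns.

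Let $q_j$ be the product of the polynomials in group $j$, so that $\deg q_j\le D$. For $(\w,\bu)\in\R^W\times\R^W$ define
\begin{equation}\label{eq:F}
F(\w,\bu)=\sum_{j=1}^W\bigl(u_jq_j(\w)-1\bigr)^2+\varepsilon\sum_{j=1}^W\bigl(w_j^{4D+2}+u_j^4\bigr).
\end{equation}
The first sum vanishes at the points $(\y,1/q_1(\y),\dots,1/q_W(\y))$ with $\y\in Y$. Fix $\varepsilon>0$ so small that $F<1$ at all these points.

\medskip\noindent\textbf{Each pattern gives a critical point.}
For $\y\in Y$, minimize $F$ over the closed set
\[
\{(\w,\bu)\mid\xi_l(\w)\,\xi_l(\y)\ge0\text{ for all }l\in[m]\}.
\]
The minimum is attained because $F$ tends to infinity at infinity, and it is less than $1$ by the choice of $\varepsilon$. Wherever some $\xi_l$ vanishes, so does some $q_j$, and there $F\ge1$. A minimizer therefore satisfies all the inequalities strictly. So it is a critical point of $F$, and its $\w$-part has the same pattern as $\y$. We obtain a set $Z$ of $|Y|$ distinct critical points.

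\medskip\noindent\textbf{There are few critical points.}
On $Z$ we have $\nabla F=0$, that is,
\begin{equation}\label{eq:critical}
w_i^{4D+1}=\frac{1}{(2D+1)\varepsilon}\sum_{j=1}^W(1-u_jq_j)\,u_j\frac{\partial q_j}{\partial w_i},
\qquad
u_i^3=\frac{1}{2\varepsilon}(1-u_iq_i)\,q_i
\qquad(i\in[W]).
\end{equation}
Give each $w_i$ weight $1$ and each $u_i$ weight $D+\frac12$, and let weights add under multiplication. In the first equation the left side has weight $4D+1$, and every monomial on the right has weight at most $4D$. In the second equation the corresponding numbers are $3D+\frac32$ and $3D+\frac12$.

Hence any monomial divisible by some $w_i^{4D+1}$ or $u_i^3$ agrees on $Z$ with a linear combination of monomials whose weights are smaller by at least $1$. By induction on the weight, every polynomial agrees on $Z$ with a linear combination of the $(4D+1)^W3^W$ monomials that have degree at most $4D$ in each $w_i$ and at most $2$ in each $u_i$.

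On the other hand, polynomials give all functions on $Z$, since for $\z\in Z$ the polynomial $\prod_{\z'\in Z\setminus\{\z\}}\|\cdot-\z'\|_2^2$ vanishes at every point of $Z$ except $\z$. Comparing dimensions,
\[
|Y|=|Z|\le(12D+3)^W\le(15D)^W.\qedhere
\]
\end{proof}

\section{Proofs of the results from Section~\ref{sec:framework}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix instances $I_1,\dots,I_N$ with $N\ge\widetilde\gamma+W$, and put $T=N\bar\rho^{M+1}$. Let $\St_k$ be the set of states in which a type-$k$ step can begin, over these instances and all sequences of available actions. From one instance, at most $\bar\rho^{t-1}\rho_1\cdots\rho_{k-1}\le\bar\rho^{t}/\rho_k$ sequences lead to the type-$k$ step of round $t\in[M]$. Since $\bar\rho\ge2$,
\begin{equation}\label{eq:states}
\rho_k|\St_k|\le N\sum_{t=1}^M\bar\rho^{t}=N\,\frac{\bar\rho^{M+1}-\bar\rho}{\bar\rho-1}\le T-2N.
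\end{equation}
So there are at most $T$ scores $f_k(s,a,\cdot)$ with $s\in\St_k$ and $a\in\A_k^s$. Apply Definition~\ref{def:structure} to them, padding the list to length $N\ge\gamma_k$ if it is shorter. The product of the $d$ resulting partitions divides $\W$ into at most $T^{\widetilde\gamma}\bar\Gamma$ regions.

Fix one region. For $s\in\St_k$ and $a\prec a'$ in $\A_k^s$, the difference $f_k(s,a,\w^k)-f_k(s,a',\w^k)$ agrees on the region with a polynomial in $\w$ of degree at most $\beta_k$. Call this polynomial a \emph{comparison} of type $k$. The process prefers $a$ to $a'$ exactly when the comparison is nonnegative. Within the region, the pattern of all comparisons therefore determines every action taken on $I_1,\dots,I_N$, and with them all the costs $V(I_i,\w)$.

There are at most $|\St_k|\rho_k(\rho_k-1)/2$ comparisons of type $k$. Form $W$ groups, and spread the comparisons of each type over them as evenly as possible. By \eqref{eq:states} and $N\ge W$, each group receives at most
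\[
\frac{(T-2N)(\rho_k-1)}{2W}+1\le\frac{T(\rho_k-1)}{2W}\le\frac{T\rho_k^2}{8W}
\]
comparisons of type $k$. The degrees in a group thus sum to at most $D=\frac{T}{8W}\sum_k\rho_k^2\beta_k$, and $D\ge1$ because $T\ge2W$. By Lemma~\ref{lem:patterns}, dividing the region according to the pattern gives at most $(15D)^W$ parts. All $N$ costs are constant on each part, and the total number of parts is at most
\[
T^{\widetilde\gamma}\bar\Gamma\,(15D)^W\le T^{\widetilde\gamma+W}\,\bar\Gamma\left(\frac{2\sum_k\rho_k^2\beta_k}{W}\right)^W=N^{\gamma'}\Gamma'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pdim}]
Put $B=\gamma'\log\gamma'+\log\Gamma'$, and suppose that $N$ instances and thresholds realize all subsets of $[N]$. Since $(\gamma')^{\gamma'}\ge W^W$, we have $B\ge\gamma'\log2$, so $N\le4B$ if $N<\gamma'$. If $N\ge\gamma'$, Theorem~\ref{thm:main} gives $2^N\le N^{\gamma'}\Gamma'$. Using $\log x\le x/e$, we get
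\[
N\log2\le\gamma'\log(N/\gamma')+B\le N/e+B,
\]
and again $N\le4B$. Linear scores have a $(1,0,1)$-structure, so for them $\gamma'=W$ and
\[
B=W(M+1)\log\bar\rho+W\log\Bigl(2\sum_k\rho_k^2\Bigr)\le W(M+4)\log\bar\rho,
\]
because $2\sum_k\rho_k^2\le\bar\rho^{3}$.
\end{proof}

\end{document}
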